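# Sharp error rates for distributionally robust linear regression at every Wasserstein order

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression that is robust over a $p$-Wasserstein ball ranges from square-root Lasso ($p=2$) to adversarial training ($p=\infty$). Stefansson, Vävinggren and Ribeiro (2026) proved a fast in-sample rate for this family. For an $s$-sparse parameter $\beta^*$, noise level $\sigma$ and radius $\delta$, their bound is of order at least $s^2\delta^2(\sigma+\|\beta^*\|_1)^2$. We show that the worst-case error over bounded, well-conditioned designs is of order
$$s\delta^2\big(\sigma+\theta\,\delta\|\beta^*\|_1\big)^2,\qquad \theta\asymp\min\{1,(1-2/p)\log_+(s\delta)\}.$$
The upper and lower bounds differ only by absolute constants, one of them inside the logarithm. Every $p$ therefore attains the minimax rate $\sigma^2s\log(ed/s)/n$ when $s^2\log(ed/s)\lesssim n$, with pivotal tuning and no restriction on the size of $\beta^*$. For sub-Gaussian designs, $s\log(ed/s)\lesssim n$ suffices. We also answer a question of the same authors by showing that the order matters: on an orthogonal design where square-root Lasso is consistent, every fixed $p>2$ is inconsistent at every radius.

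## 1 Introduction

Distributionally robust optimization (DRO) fits a model to the least favorable distribution near the data. For samples $(x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\mathbb R$ with empirical distribution $\mathbb P_n$, Wasserstein DRO linear regression computes
$$\hat\beta\in\arg\min_\beta V_\delta(\beta),\qquad V_\delta(\beta)=\sup_{\mathbb Q:\,W_p(\mathbb Q,\mathbb P_n)\le\delta}\mathbb E_{\mathbb Q}\big[(y-x^\top\beta)^2\big].\tag{1}$$
Here $2\le p\le\infty$, inputs are transported at $\ell_\infty$ cost, and outputs are held fixed.

Stefansson, Vävinggren and Ribeiro (2026), henceforth SVR, showed that (1) has error $O(1/n)$ under a restricted eigenvalue condition. The radius is *pivotal*, meaning that it does not depend on the noise level. Their bound grows quickly with the sparsity and with the size of the signal, whereas the error of square-root Lasso does not depend on that size at all. This leaves open whether the extra terms reflect the method or its analysis. SVR also ask whether different values of $p$ can lead to substantially different errors.

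**Contributions.** We settle both questions.

- We represent the subgradients of the robust risk through an explicit two-parameter family of score functions (Theorem 1).
- Under the hypotheses of SVR's fast-rate theorem, we reduce their deterministic bound by a factor of at least $5s$ (Theorem 2).
- For Gaussian noise, we prove our main result, an error bound with the correct dependence on sparsity, noise, signal and $p$ (Theorem 3). It gives the minimax rate uniformly in the signal for broad classes of designs (Corollary 1).
- We prove a matching lower bound (Theorem 4), and a separation between $p=2$ and $p>2$ that no tuning removes (Theorem 5).

The table compares squared errors for a bounded, well-conditioned design, with $\sigma$ and the nonzero coefficients of order one and $\delta^2\asymp(\log d)/n$.

| Result | Orders | Bound |
|---|---|---|
| SVR, Theorem 3 | $2\le p\le\infty$ | $s^4\log(d)/n$ or larger |
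| Xie and Huo (2024) | $p=\infty$ | $s^2\log(d)/n$ |
| Theorem 3, matched by Theorem 4 | $2\le p\le\infty$ | $s\log(d)/n+\theta^2s^3\log^2(d)/n^2$ |

Sections 2 and 3 give related work and background. Sections 4, 5 and 6 present the score form, the upper bounds and the lower bounds. Full proofs are in the appendix.

## 2 Related work

**Wasserstein DRO and adversarial training.** Blanchet, Kang and Murthy (2019) identified the case $p=2$ with square-root Lasso. For $p=\infty$, Ribeiro et al. (2023) proved a slow rate. Xie and Huo (2024) then proved a fast rate of order $s\delta^2\max\{\sigma^2/\kappa^2,\|\beta^*\|_2^2\}$, where $\kappa$ is a restricted eigenvalue. This is within a logarithm of the minimax rate when $\|\beta^*\|_2\lesssim\sigma$. SVR cover all orders, and we start from their formula for the robust risk. All these bounds for $p>2$ diverge as the signal grows.

**Square-root Lasso.** Belloni, Chernozhukov and Wang (2011) introduced this estimator. Derumigny (2018), building on Bellec, Lecué and Tsybakov (2018), showed that it attains the minimax rate $\sigma^2s\log(ed/s)/n$. Our result recovers that known rate at $p=2$. The new content concerns $p>2$.

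**Techniques.** Localization by convexity, combined with the contraction inequality, is standard for Lipschitz losses (van de Geer, 2008). The curvature that noise gives to the absolute loss underlies the analysis of penalized median regression (Belloni and Chernozhukov, 2011; Wang, 2013). We use both ideas, but our effective loss depends on the data and on the parameter. We obtain $\log(ed/s)$ by Maurey's sampling argument, as in Bellec (2019). The noise term in our lower bound adapts the large-signal bias argument of Bellec (2018).

## 3 Background

**Model and notation.** Let $y=X\beta^*+\varepsilon$ with fixed $X\in\mathbb R^{n\times d}$, where $\beta^*$ is supported on a set $S$ of size $s\ge1$. For vectors in $\mathbb R^n$ we use the normalized quantities
$$|a|_k=n^{-1/k}\|a\|_k,\qquad\langle a,b\rangle=a^\top b/n .$$
The in-sample error is $|X\hat\Delta|_2^2$, where $\hat\Delta=\hat\beta-\beta^*$. Our statements apply to every minimizer $\hat\beta$. We write $[x]_h$ for $x$ clipped to $[-h,h]$, coordinatewise for vectors. Let $1/p+1/q=1$, and set
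$$\eta=2-q=\frac{p-2}{p-1}\in[0,1],\qquad\theta_p(W)=(1-W^{-\eta})_+\asymp\min\{1,(1-2/p)\log_+W\}.$$

**Robust risk.** To a parameter $\beta$ we attach $r=y-X\beta$ and $\rho=\delta\|\beta\|_1$. In particular, $\rho^*=\delta\|\beta^*\|_1$. Theorem 1 of SVR, with the signs absorbed into $t$, states that
$$V_\delta(\beta)=\max_{|t|_p\le1}|r+\rho t|_2^2.\tag{2}$$
Dualizing the Euclidean norm gives a homogeneous version of their saddle-point formula:
$$N(\beta):=\sqrt{V_\delta(\beta)}=\max_{|a|_2\le1}\big\{\langle a,r\rangle+\rho|a|_q\big\}.\tag{3}$$

**Design condition.** We use the compatibility condition (van de Geer and Bühlmann, 2009): for some $\kappa>0$,
$$\kappa\|v_S\|_1\le\sqrt s\,|Xv|_2\quad\text{whenever}\quad\|v_{S^c}\|_1\le3\|v_S\|_1.\tag{4}$$
The restricted eigenvalue condition $\mathrm{RE}(s,3)$ assumed by SVR implies (4) with the same $\kappa$. Throughout,
$$\tau=\delta\sqrt s/\kappa .$$

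## 4 Equivalent form

Given $\Lambda>\rho\ge0$, let $w_0=(\rho/\Lambda)^{1/\eta}$, with $w_0=0$ if $\eta=0$. The function
$$g(w)=\Lambda w-\rho w^{1-\eta}$$
is a convex increasing bijection from $[w_0,\infty)$ to $[0,\infty)$. Define $\psi(x)=g^{-1}(x)$ for $x\ge0$ and $\psi(x)=-\psi(-x)$ for $x<0$. We call any such $\psi$ a *score*.

**Theorem 1 (Score form).** *For each $\beta$ with $r\ne0$, there is $\Lambda\in(\rho,\rho+|r|_2]$ whose score satisfies $|\psi(r)|_q=1$ and, for every $\beta'$,*
$$|\psi(r)|_2\big(N(\beta')-N(\beta)\big)\ge-\langle\psi(r),X(\beta'-\beta)\rangle+\delta\big(\|\beta'\|_1-\|\beta\|_1\big).\tag{5}$$

We call this $\psi$ the score at $\beta$. Inequality (5) is the subgradient inequality of an $\ell_1$-penalized M-estimator. For $p=2$ the score is linear. For $p=\infty$ it is $(x+\rho\operatorname{sign}x)/\Lambda$, so a large signal moves adversarial training toward median regression.

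**Lemma 1.** *Every score is nondecreasing and right-continuous on $\mathbb R$ and concave on $[0,\infty)$, with $\psi(0)=w_0<1$. For $x,h>0$,*
$$\psi(h)\min\{1,x/h\}\le\psi(x)\le\psi(h)\max\{1,x/h\},\qquad h\psi'(h)\le\psi(h),\tag{6}$$
$$\psi(x)\le w_0+2x\psi'(x).\tag{7}$$
*The score at $\beta$ also satisfies*
$$x/\psi(x)\le|r|_2+\rho\,\theta_p(\psi(x)).\tag{8}$$

By (7), the size of a score is accounted for by its jump at zero and its slope. Both provide curvature. The order $p$ enters the error bound through (8).

## 5 Error bounds

### 5.1 A deterministic fast rate

We first keep SVR's condition on the radius and allow arbitrary noise.

**Theorem 2.** *Assume (4), $\delta>0$ and $\delta|\varepsilon|_q\ge2\|X^\top\varepsilon\|_\infty/n$. Then*
$$|X\hat\Delta|_2\le3\tau|\varepsilon|_q+10\rho^*.$$

SVR's Theorem 3 additionally assumes that the entries of $X$ are bounded by $M$. Its bound on $|X\hat\Delta|_2^2$ is at least $(4Bs\delta/\kappa)^2$, where $B\ge3|\varepsilon|_q+6M\|\beta^*\|_1$ and $\kappa\le M$. It is therefore at least $(12\sqrt s\,\tau|\varepsilon|_q+24s\rho^*)^2$, which exceeds our squared bound by a factor of at least $5s$. Since $\|\beta^*\|_1^2\le s\|\beta^*\|_2^2$, Theorem 2 also extends the bound of Xie and Huo to every $p$.

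### 5.2 The sharp rate

For Gaussian noise, the term $\rho^*$ can be reduced and often removed. What matters is whether a fitted vector $Xv$ can concentrate on a few observations.

**Definition 1 (Spread constant).** *Let $\mathcal D=\{v:\kappa\|v\|_1\le4\sqrt s\,|Xv|_2\}$. A number $H\ge1$ is a spread constant of $X$ if every $u=Xv$ with $v\in\mathcal D$ satisfies*
$$\big|[u]_{H|u|_2}\big|_2\ge|u|_2/2 .$$

This is an empirical small-ball property in the spirit of Mendelson (2015). It places no further restriction on the design, since $H=\sqrt n$ is always valid. Smaller values are available in the usual settings.

**Proposition 1.**

*(a) If $|X_{ij}|\le1$ and $\kappa\le1$, then $H=4\sqrt s/\kappa$ is a spread constant.*

*(b) Let $X=Z/2$, where $Z$ has independent isotropic rows of sub-Gaussian norm at most $L$. There are $c_L,C_L>0$ such that, if $n\ge C_Ls\log(ed/s)$, the following holds with probability at least $1-3e^{-c_Ln}$: the columns satisfy $|X_j|_2\le1$, condition (4) holds with $\kappa=1/4$, and $C_L$ is a spread constant.*

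For $\gamma\in(0,1)$, put
$$\nu=\sqrt{\frac{s\log(ed/s)+\log(1/\gamma)}{n}}.$$

**Theorem 3 (Sharp rate).** *Let $2\le p\le\infty$ and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Suppose that the columns satisfy $|X_j|_2\le1$, that (4) holds with $\kappa\le1$, and that $H$ is a spread constant. If*
$$4000\,\nu\le\delta\sqrt s\le\kappa/800,$$
*then, with probability at least $1-\gamma$,*
$$|X\hat\Delta|_2\le R:=800\,\frac{\delta\sqrt s}{\kappa}\Big(\sigma+\theta_p(200H\tau)\,\delta\|\beta^*\|_1\Big),\qquad\|\hat\Delta\|_1\le\frac{4\sqrt s}{\kappa}R.$$
*For $|X_{ij}|\le1$, the argument of $\theta_p$ can be taken to be $800s\delta/\kappa^2$.*

*Sketch of proof.* If the error exceeds $R$, some point between $\beta^*$ and $\hat\beta$ has error comparable to $R$. Let $\psi$ be the score there and let $U=\max\{HR,2\sigma\}$. By (7), the curvature is at least of order $R^2\psi(U)/U$. The penalty and the noise offset at most a multiple of $\tau R$. Hence $\psi(U)/U\lesssim\tau/R$, which contradicts (8). Appendix B has the full argument.

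**Corollary 1 (Minimax rate for signals of any size).** *Keep the design and noise assumptions of Theorem 3. Set $\delta=4000\sqrt{2\log(ed/s)/n}$ and assume $\tau\le1/800$. With probability at least $1-(s/(ed))^s$,*
$$|X\hat\Delta|_2^2\le\frac{C\sigma^2s\log(ed/s)}{\kappa^2n},$$
*for an absolute constant $C$, in each of the following cases:*

1. *$|X_{ij}|\le1$ and $s^2\log(ed/s)\le c\kappa^4n$, for a small absolute constant $c$;*
2. *$X$ satisfies the conclusion of Proposition 1(b) and $s\log(ed/s)\le c_L'n$, for a small $c_L'>0$;*
3. *$p=2$, or $\delta\|\beta^*\|_1\le\sigma$.*

Indeed, $200H\tau\le1$ in the first two cases, so the signal term vanishes. In the third case it is at most $\sigma$. This is the minimax rate for sparse regression with well-conditioned designs (Bellec, Lecué and Tsybakov, 2018).

**Pivotal property.** The radius depends on neither $\sigma$, $p$ nor the size of $\beta^*$. If $s$ is unknown, $\delta=4000\sqrt{\log(ed/\gamma)/n}$ satisfies the lower constraint in Theorem 3. This has the form of SVR's tuning, with a larger numerical constant. We have not optimized the constants. Theorem 2 applies at their original constant.

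## 6 Lower bounds

Let $s\le n$ be powers of two and $S=\{1,\dots,s\}$. Define the Sylvester matrices by
$$A_1=(1),\qquad A_{2m}=\begin{pmatrix}A_m&A_m\\A_m&-A_m\end{pmatrix}.$$
We call $X\in[-1,1]^{n\times d}$ a *Hadamard design* if its first $s$ columns are those of $A_n$ and its remaining columns are orthogonal to these.

Such designs exist for every $d\ge s$. They satisfy $\|v_S\|_2\le|Xv|_2$, so (4) holds with $\kappa=1$. For $d\le n$, the first $d$ columns of $A_n$ are an example with $X^\top X=nI$, which also satisfies $\mathrm{RE}(s,3)$ with $\kappa=1$. The first $s$ columns consist of stacked copies of $A_s$, so
$$X\mathbf 1_S=s\mathbf 1_J\quad\text{for a set }J\text{ of }n/s\text{ rows}.\tag{9}$$

**Theorem 4 (Matching lower bound).** *Let $X$ be a Hadamard design, $\varepsilon\sim N(0,\sigma^2I_n)$, and $\beta^*=b\mathbf 1_S$ with $b\ge\delta\sigma>0$. If $4000\nu\le\delta\sqrt s\le1$, then with probability at least $1-\gamma$, for every $2\le p\le\infty$,*
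$$|X\hat\Delta|_2\ge\frac{\delta\sqrt s}{1600}\Big(\sigma+\theta_p(s\delta/2)\,\delta\|\beta^*\|_1\Big).$$

On these designs, Theorem 3 has $\theta_p(800s\delta)$ in place of $\theta_p(s\delta/2)$. Both vanish when $s\delta\le1/800$. When $s\delta\ge4$, we have $800s\delta\le(s\delta/2)^{12}$, and hence $\theta_p(800s\delta)\le12\,\theta_p(s\delta/2)$. Outside a constant-factor window for $s\delta$, the bounds thus agree up to absolute constants, uniformly in $p$. In particular, the order of the sparsity condition in case 1 of Corollary 1 cannot be improved for any $p>2$.

A smaller radius does not avoid the problem.

**Theorem 5 (Separation at every radius).** *Let $X=A_n$, $s\ge8\sqrt n$, $\varepsilon\sim N(0,\sigma^2I_n)$ and $\beta^*=b\mathbf 1_S$, with $b,\sigma>0$. With probability at least $1-2e^{-n/600}-e^{-s/2}$, simultaneously for all $2\le p\le\infty$ and $\delta\ge0$,*
$$|X\hat\Delta|_2\ge\min\Big\{\frac\sigma4,\ \ \theta_p\Big(\frac{s}{8\sqrt n}\Big)\frac{bs^{3/2}}{64n}-2\sigma\sqrt{\frac sn}\Big\}.$$

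Take $b=\sigma=1$ and $s\asymp n^a$. If $a<2/3$, Theorem 3 shows that every order is consistent. If $2/3<a<1$, square-root Lasso remains consistent, with squared error $O(n^{a-1}\log n)$. In that range, every fixed $p>2$ has squared error at least $1/16$ with probability tending to one, even if the radius is chosen using the data and $\beta^*$.

## 7 Conclusion

We have determined the worst-case order of the in-sample error of Wasserstein DRO linear regression on bounded, well-conditioned designs. All orders attain the minimax rate when fitted vectors are spread over the observations. When they can concentrate, every $p>2$ incurs a signal-dependent bias, which disappears continuously as $p\downarrow2$.

The sharp results concern Gaussian noise and $\ell_\infty$ transport, and the lower bounds take $\kappa=1$. Other transport norms, the optimal dependence on $\kappa$, and the exact threshold for $s\delta$ remain to be studied.

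# Appendix

## A Equivalent form: Proofs

**Proof of Theorem 1.** Write $N=N(\beta)>0$. By (3), $N$ is the maximum of
$$F(\alpha)=\frac1n\sum_i\alpha_i|r_i|+\rho|\alpha|_q$$
over $\alpha\ge0$ with $|\alpha|_2=1$. Let $\alpha$ be a maximizer. By homogeneity, it also maximizes $F(\cdot)-N|\cdot|_2$ over the nonnegative orthant. Put $w=\alpha/|\alpha|_q$ and $\Lambda=N|\alpha|_q$. Since $q\le2$, we have $0<\Lambda\le N\le|r|_2+\rho$.

At a coordinate with $\alpha_i>0$, stationarity gives
$$|r_i|=\Lambda w_i-\rho w_i^{1-\eta}.\tag{A.1}$$
Suppose $\alpha_i=0$. Raising it to a small $h>0$ increases $|\alpha|_2$ by $O(h^2)$. It increases $F$ by at least $h|r_i|/n+c\rho h^q$ for some $c>0$. Optimality forces $r_i=0$, together with $\rho=0$ or $q=2$. So (A.1) holds at these coordinates too.

We next check that $\Lambda>\rho$. This is immediate if $\rho=0$. If $\eta=0$, it follows from (A.1) and $r\ne0$. Otherwise, all $w_i$ are positive and $\Lambda w_i^\eta\ge\rho$, strictly for some $i$. As $|w|_q=1$, this gives $\Lambda>\rho$.

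In all cases $w_i\ge w_0$, so $w_i=|\psi(r_i)|$. Thus $|\psi(r)|_q=1$, and $a=\psi(r)/|\psi(r)|_2$ attains (3) at $\beta$. Using the same $a$ in (3) at $\beta'$ and subtracting proves (5). ∎

**Proof of Lemma 1.** The inverse of a convex increasing function is concave and increasing. With $\psi(0)\ge0$, this gives the opening claims and (6).

If $\rho=0$ or $\eta=0$, the score is linear and (7) is immediate. Otherwise, put $w=\psi(x)$ and $z=w_0/w\in(0,1)$. Then
$$x=\Lambda w(1-z^\eta),\qquad g'(w)=\Lambda(1-z^\eta+\eta z^\eta).$$
Concavity of $z^\eta$ gives $1-z^\eta\ge\eta(1-z)$. Therefore
$$x\psi'(x)\ge w\,\frac{1-z^\eta}{1-z^\eta+\eta}\ge w\,\frac{1-z}{2-z}\ge\frac{w-w_0}2,$$
which is (7). Finally, $x/\psi(x)=(\Lambda-\rho)+\rho(1-\psi(x)^{-\eta})$ and $\Lambda-\rho\le|r|_2$ give (8). ∎

## B Error bounds: Proofs

### B.1 Proof of Theorem 2

Put $u=X\hat\Delta$, $\hat\rho=\delta\|\hat\beta\|_1$ and $m=|\varepsilon|_q$. The assumption on $\delta$ gives
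$$2\langle\varepsilon,u\rangle\le m\delta\|\hat\Delta\|_1\le m(\hat\rho+\rho^*).$$
By (2), Hölder's inequality and $|t|_2\le|t|_p$,
$$V_\delta(\hat\beta)\le V_\delta(\beta^*)\le|\varepsilon|_2^2+2m\rho^*+\rho^{*2}.\tag{A.2}$$

**Case 1: $m\le\rho^*$.** Taking $t\in\{\pm1\}^n$ aligned with the residual in (2) gives $V_\delta(\hat\beta)\ge|\varepsilon-u|_2^2+\hat\rho^2$. By (A.2),
$$|u|_2^2\le\rho^*\hat\rho-\hat\rho^2+4\rho^{*2}\le\tfrac{17}4\rho^{*2}.$$

**Case 2: $m>\rho^*$.** Choose $t$ with $|t|_p=1$ and $\langle t,\varepsilon\rangle=m$. Then
$$V_\delta(\hat\beta)\ge|\varepsilon-u+\hat\rho t|_2^2=|\varepsilon|_2^2-2\langle\varepsilon,u\rangle+2m\hat\rho+|u-\hat\rho t|_2^2.$$
Together with (A.2), this yields
$$|u-\hat\rho t|_2^2\le\rho^{*2}+mQ,\qquad Q=\delta\|\hat\Delta\|_1+2\rho^*-2\hat\rho.$$
Since $Q\le3\rho^*-\hat\rho$ and the left side is nonnegative, $\hat\rho\le4\rho^*$. Also,
$$Q\le\delta\big(3\|\hat\Delta_S\|_1-\|\hat\Delta_{S^c}\|_1\big)\le3\tau|u|_2,$$
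by (4) inside its cone and trivially outside it. Consequently,
$$|u|_2\le5\rho^*+\sqrt{3\tau m|u|_2}\le5\rho^*+\tfrac12|u|_2+\tfrac32\tau m.$$
Rearranging proves the claim. ∎

### B.2 Control of the noise

Define
$$\Gamma(v)=\max\Big\{|Xv|_2,\ \frac{\kappa\|v\|_1}{4\sqrt s}\Big\}.$$

**Lemma 2.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$.*

*(a) With probability at least $1-2e^{-n/600}$, we have $|\varepsilon|_2\le1.1\sigma$ and $|[\varepsilon]_\sigma|_1\ge0.6\sigma$.*

*Suppose also that $X\ne0$, $|X_j|_2\le1$ and $\kappa\le1$.*

*(b) With probability at least $1-\gamma/30$, all scores $\psi$ and all $v\in\mathbb R^d$ satisfy*
$$|\langle\psi(\varepsilon),Xv\rangle|\le10\,\nu\,\psi(\sigma)\big(|Xv|_2+\|v\|_1/\sqrt s\big).$$

*(c) Fix $R>0$ and a measurable $f$ such that $f(e,0)=0$ and $f(e,\cdot)$ is $\max\{1,|e|/\sigma\}$-Lipschitz. With probability at least $1-\gamma/60$,*
$$\sup_{\Gamma(v)\le R}\Big|\frac1n\sum_i\big\{f(\varepsilon_i,(Xv)_i)-\mathbb Ef(\varepsilon_i,(Xv)_i)\big\}\Big|\le\frac{100\nu R}\kappa.$$

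If $\nu\le1/4000$, then $n\ge4000^2\log(e/\gamma)$, so the failure probability in (a) is at most $\gamma/30$.

**Proof.** For (a), Gaussian concentration gives $\mathbb P(|\varepsilon|_2>1.1\sigma)\le e^{-n/200}$. Since $\mathbb E\min\{|\varepsilon_1|,\sigma\}>0.63\sigma$, Hoeffding's inequality bounds the other failure probability by $e^{-0.0018n}$.

*Reduction to finitely many directions.* Form all nonzero sums of $s$ signed columns of $X$, with repetitions allowed, and normalize them in $|\cdot|_2$. The resulting set $\mathcal M$ is symmetric, and
$$|\mathcal M|\le\binom{2d+s-1}{s}\le(3ed/s)^s.$$
Define the seminorm $\|a\|_\circ=\max_{z\in\mathcal M}\langle a,z\rangle$.

For $v\ne0$, let $Y$ be the average of $s$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)X_j$ with probability $|v_j|/\|v\|_1$. Then $\mathbb EY=Xv$ and $\mathbb E|Y|_2^2\le|Xv|_2^2+\|v\|_1^2/s$. Taking expectations in $|\langle a,Y\rangle|\le\|a\|_\circ|Y|_2$ gives
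$$|\langle a,Xv\rangle|\le\|a\|_\circ\big(|Xv|_2+\|v\|_1/\sqrt s\big).\tag{A.3}$$
The last factor is at most $5R/\kappa$ when $\Gamma(v)\le R$.

Let $\zeta_i=\operatorname{sign}(\varepsilon_i)\max\{1,|\varepsilon_i|/\sigma\}$. Then
$$\mathbb Ee^{t\zeta_i}\le\cosh(t)\,\mathbb E\cosh(t\varepsilon_i/\sigma)\le e^{t^2},$$
and hence
$$\mathbb Ee^{t\|\zeta\|_\circ}\le|\mathcal M|e^{t^2/n}\qquad(t\ge0).\tag{A.4}$$
We have $\log|\mathcal M|\le2.1n\nu^2$ and $n\nu^2\ge\log(e/\gamma)$. By Chernoff's bound, any variable obeying the moment bound (A.4) exceeds $5\nu$ with probability at most $e^{-4.15n\nu^2}\le\gamma/60$.

*Part (b).* Write $\psi(\varepsilon_i)=\psi(\sigma)c(|\varepsilon_i|)\zeta_i$, where
$$c(x)=\frac{\psi(x)}{\psi(\sigma)\max\{1,x/\sigma\}}.$$
By Lemma 1, $c$ takes values in $[0,1]$, is nondecreasing up to $\sigma$, and is nonincreasing afterwards. Its superlevel sets are therefore intervals. Let $\zeta^{(k)}$ retain the coordinates of $\zeta$ with the $k$ smallest values of $|\varepsilon_i|$. Integrating over the levels of $c$ gives
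$$\|\psi(\varepsilon)\|_\circ\le2\psi(\sigma)\max_k\|\zeta^{(k)}\|_\circ.$$
Given the magnitudes $|\varepsilon_i|$, the $\zeta^{(k)}$ are partial sums of independent symmetric vectors. Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) gives
$$\mathbb P\Big(\max_k\|\zeta^{(k)}\|_\circ>5\nu\Big)\le2\,\mathbb P(\|\zeta\|_\circ>5\nu)\le\gamma/30.$$
This event does not involve $\psi$. Now apply (A.3).

*Part (c).* Let $\xi_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\Phi\Big(\tfrac12\sup_{a\in T}\Big|\sum_i\xi_i\varphi_i(a_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{a\in T}\Big|\sum_i\xi_ia_i\Big|\Big)$$
for bounded $T$, convex increasing $\Phi\ge0$, and 1-Lipschitz $\varphi_i$ vanishing at zero.

Let $D$ be the supremum in (c). Symmetrize, at the cost of a factor two. Then apply contraction conditionally on $\varepsilon$, with $a_i=|\zeta_i|(Xv)_i$ and $\varphi_i(a)=f(\varepsilon_i,a/|\zeta_i|)$. Since $(\xi_i|\zeta_i|)_i$ has the law of $\zeta$,
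$$\mathbb Ee^{tD}\le\mathbb E\exp\Big(4t\sup_{\Gamma(v)\le R}|\langle\zeta,Xv\rangle|\Big)\le\mathbb E\exp\big(20tR\|\zeta\|_\circ/\kappa\big).$$
Thus $\kappa D/(20R)$ obeys (A.4), which proves (c). ∎

### B.3 Proof of Theorem 3

Define the deterministic quantities
$$\theta=\theta_p(200H\tau),\qquad U=\max\{HR,2\sigma\},\qquad\omega=100\nu R/\kappa\le\tau R/40.$$
The following functions satisfy the hypotheses of Lemma 2(c):
$$f_1(e,x)=\operatorname{sign}(e)[x]_\sigma,\qquad f_2(e,x)=\big(\operatorname{sign}(e)x-|e|\big)_+,\qquad f_3(e,x)=\frac{[x]_{HR}^2}{2\sigma}\mathbf 1\{|e|>U\}.$$
For $f_3$, the Lipschitz constant is $(HR/\sigma)\mathbf 1\{|e|>U\}\le|e|/\sigma$. We work on the event where all $\varepsilon_i\neq0$, Lemma 2(a) and (b) hold, and (c) holds for these three functions. It has probability at least $1-\gamma$.

The claim is that $\Gamma(\hat\Delta)\le R$. Suppose otherwise.

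**Step 1: Localization.** Choose $t\in(0,1)$ so that $\Delta=t\hat\Delta$ satisfies $R/2<\Gamma(\Delta)\le R$ and $X\Delta\ne\varepsilon$. The last requirement excludes at most one $t$. Put
$$\beta=\beta^*+\Delta,\qquad u=X\Delta,\qquad\bar u=[u]_{HR}.$$
Then $r=\varepsilon-u\ne0$ and $|\rho-\rho^*|\le\delta\|\Delta\|_1\le4\tau R$. Let $\psi$ be the score at $\beta$.

Apply (5) with $\beta'=\hat\beta$, for which the left side is nonpositive. We have $\hat\beta-\beta=\frac{1-t}t\Delta$, and convexity gives $\|\hat\beta\|_1-\|\beta\|_1\ge\frac{1-t}t(\|\beta\|_1-\|\beta^*\|_1)$. Therefore
$$I:=-\langle\psi(r),u\rangle\le\delta\big(\|\beta^*\|_1-\|\beta\|_1\big)\le\delta\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).$$

By (4), the right side is at most $\tau|u|_2$. If $\Delta\in\mathcal D$, then $|u|_2=\Gamma(\Delta)>R/2$, so $|\bar u|_2\ge R/4$.

If $\Delta\notin\mathcal D$, then $\delta\|\Delta\|_1=4\tau\Gamma(\Delta)>2\tau R$. Moreover, $\mathcal D$ contains the cone in (4), so $\|\Delta_S\|_1<\|\Delta\|_1/4$ and $I\le-\delta\|\Delta\|_1/2$. In summary,
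$$\Delta\in\mathcal D\ \Rightarrow\ I\le\tau R\ \text{ and }\ |\bar u|_2\ge R/4,\qquad\qquad\Delta\notin\mathcal D\ \Rightarrow\ I<-\tau R.\tag{A.5}$$

The next two steps prove the opposing bound
$$I\ge\frac{R^2\psi(U)}{128\,U}\mathbf 1\{\Delta\in\mathcal D\}-\frac{\tau R}2.\tag{A.6}$$

**Step 2: Proof of (A.6) when $\sigma\le\tau R/4$.** Here $|\varepsilon|_2\le\tau R/2\le R/8$. Since $800\tau\le1$, we have $R\le\sigma+\rho^*$. Hence
$$\rho\ge R-\sigma-4\tau R\ge R/2\ge|\varepsilon|_2.$$
Let $E=\langle\psi(r),r\rangle\ge0$. Multiplying (A.1) by $w_i$ and averaging gives $E=\Lambda|\psi(r)|_2^2-\rho$. As $\Lambda>\rho$,
$$|\psi(r)|_2\le\sqrt{1+E/\rho}\le1+E/(2\rho).$$
It follows that
$$I=E-\langle\psi(r),\varepsilon\rangle\ge E/2-|\varepsilon|_2\ge E/2-\tau R/2.$$
By (6), $E\ge(\psi(U)/U)\,|[r]_{HR}|_2^2$. Clipping is odd and 1-Lipschitz, so for $\Delta\in\mathcal D$ we have $|[r]_{HR}|_2\ge|\bar u|_2-|\varepsilon|_2\ge R/8$. This proves (A.6).

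**Step 3: Proof of (A.6) when $\sigma>\tau R/4$.** Now $\omega\le\sigma/10$. We first bound $\psi(\sigma)$. For every $i$,
$$\min\{|r_i|,2\sigma\}\ge\big|[\varepsilon_i]_\sigma-[u_i]_\sigma\big|\ge\min\{|\varepsilon_i|,\sigma\}-f_1(\varepsilon_i,u_i).$$
Since $f_1(\varepsilon_i,x)$ has mean zero for fixed $x$, the average of the right side is at least $0.6\sigma-\omega\ge\sigma/2$. By (6), $|\psi(r_i)|\ge\psi(\sigma)\min\{|r_i|,2\sigma\}/(2\sigma)$. As $|\psi(r)|_1\le|\psi(r)|_q=1$, we obtain
$$\psi(\sigma)\le4,\qquad\sigma\psi'(2U)\le\sigma\psi'(\sigma)\le4.\tag{A.7}$$

Next, for $e\ne0$ and $x\in\mathbb R$, with $\bar x=[x]_{HR}$,
$$\big(\psi(e)-\psi(e-x)\big)x\ge2w_0f_2(e,x)+\psi'(2U)\,\bar x^2\,\mathbf 1\{|e|\le U\}.\tag{A.8}$$
To see this, split $\psi$ into its jump of height $2w_0$ at zero and a continuous nondecreasing part. Both parts contribute nonnegatively. If $f_2(e,x)>0$, then $e$ and $e-x$ have opposite signs, so the jump contributes $2w_0|x|\ge2w_0f_2(e,x)$. If $|e|\le U$, the segment from $e$ to $e-\bar x$ lies in $[-2U,2U]$, where the continuous part has slope at least $\psi'(2U)$.

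The map $h\mapsto\mathbb P(0<\varepsilon_1\le h)$ is concave on $[0,\infty)$ and exceeds $1/3$ at $h=U/2\ge\sigma$. Thus, for fixed $x$,
$$\mathbb Ef_2(\varepsilon_1,x)\ge\frac{|\bar x|}2\,\mathbb P\big(0<\varepsilon_1\le|\bar x|/2\big)\ge\frac{\bar x^2}{6U}.$$
Also $\mathbb P(|\varepsilon_1|>U)\le1/3$. Average (A.8) at $(e,x)=(\varepsilon_i,u_i)$ and use the deviation bounds for $f_2$ and $f_3$:
$$\begin{aligned}\langle\psi(\varepsilon)-\psi(r),u\rangle&\ge\Big(\frac{w_0}{3U}+\frac23\psi'(2U)\Big)|\bar u|_2^2-2w_0\omega-2\sigma\psi'(2U)\omega\\&\ge\frac{\psi(U)}{6U}|\bar u|_2^2-10\omega.\end{aligned}$$
The second line uses $w_0<1$, (A.7), and the consequence $w_0+4U\psi'(2U)\ge\psi(2U)\ge\psi(U)$ of (7).

Lemma 2(b) and (A.7) give $\langle\psi(\varepsilon),u\rangle\le200\nu R/\kappa=2\omega$. Hence
$$I\ge\frac{\psi(U)}{6U}|\bar u|_2^2-12\omega.$$
Since $12\omega\le\tau R/2$, and $|\bar u|_2\ge R/4$ when $\Delta\in\mathcal D$, this proves (A.6).

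**Step 4: Contradiction.** Comparing (A.5) with (A.6) shows that $\Delta\in\mathcal D$ and
$$R\le192\,\tau\,U/\psi(U).\tag{A.9}$$
If $U=HR$, then $\psi(U)\le192H\tau$, and (8) gives $U/\psi(U)\le|r|_2+\theta\rho$. If $U=2\sigma$, then either $\psi(U)\ge1$, so that $U/\psi(U)\le2\sigma$, or $\psi(U)<1$, so that (8) gives $U/\psi(U)\le|r|_2$.

Since $|r|_2\le1.1\sigma+R$ and $\rho\le\rho^*+4\tau R$, every case yields $U/\psi(U)\le2(\sigma+\theta\rho^*)+2R$. Substituting into (A.9),
$$R\le384\tau(\sigma+\theta\rho^*)+384\tau R\le0.48R+0.48R,$$
a contradiction. The last sentence of the theorem follows from Proposition 1(a). ∎

### B.4 Proof of Proposition 1

(a) For $v\in\mathcal D$, we have $\|Xv\|_\infty\le\|v\|_1\le(4\sqrt s/\kappa)|Xv|_2$. Clipping therefore changes nothing.

(b) Let $T=\{v:\|v\|_2\le1,\ \|v\|_1\le16\sqrt s\}$. For any vector $z$, $\sup_{v\in T}|z^\top v|$ is at most 17 times the Euclidean norm of its $s$ coordinates of largest magnitude. Taking a $1/2$-net on each $s$-dimensional coordinate sphere uses at most $(5ed/s)^s$ points in total. Hence a vector $z$ of sub-Gaussian norm $L$ satisfies
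$$\mathbb E\sup_{v\in T}|z^\top v|\le CL\sqrt{s\log(ed/s)}.\tag{A.10}$$

The matrix deviation inequality (Liaw et al., 2017) states that, for a subset $T$ of the unit ball containing zero and a standard Gaussian vector $G$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in T}\big|\|Zv\|_2-\sqrt n\|v\|_2\big|\le CL^2\Big(\mathbb E\sup_{v\in T}G^\top v+t\Big).$$
By (A.10) and homogeneity, with probability at least $1-2e^{-c_Ln}$,
$$\big||Zv|_2-\|v\|_2\big|\le0.1\max\Big\{\|v\|_2,\frac{\|v\|_1}{16\sqrt s}\Big\}\quad\text{for all }v.\tag{A.11}$$
This gives the column normalization. It also gives (4) with $\kappa=1/4$, since vectors in that cone satisfy $\|v\|_1\le4\sqrt s\|v\|_2$.

For nonzero $v\in\mathcal D$, we have $\|v\|_1\le8\sqrt s|Zv|_2$. This forces the maximum in (A.11) to equal $\|v\|_2$. So every Euclidean unit vector in $\mathcal D$ lies in $T$ and has $0.9\le|Zv|_2\le1.1$.

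Let $z_i$ be the rows of $Z$. Their fourth moments are bounded in terms of $L$, so there is $h=h(L)\ge1$ with $\mathbb E[z_i^\top v]_h^2\ge0.9$ for all unit $v$. The function $[\cdot]_h^2$ is $2h$-Lipschitz and bounded by $h^2$. Symmetrization, contraction, and (A.10) applied to $n^{-1/2}\sum_i\xi_iz_i$ bound the expected uniform deviation of $|[Zv]_h|_2^2$ over $T$ by $ChL\sqrt{s\log(ed/s)/n}$.

By the bounded differences inequality, that deviation is at most $0.1$ with probability at least $1-e^{-c_Ln}$. Then $|[Zv]_h|_2^2\ge0.8$ for all unit $v\in\mathcal D$, so $2h$ is a spread constant. ∎

## C Lower bounds: Proofs

Throughout, $u=X\hat\Delta$ and $\tau=\delta\sqrt s$. Write $\operatorname{av}_J$ for the average over $i\in J$. By (9), $\langle a,X\mathbf 1_S\rangle=\operatorname{av}_Ja_i$. Gaussian concentration gives
$$\mathbb P\Big(\frac{\operatorname{av}_J|\varepsilon_i|}{\sqrt s}>\frac\sigma{\sqrt s}+\sigma t\Big)\le e^{-nt^2/2}.\tag{A.12}$$

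**Lemma 3.** *For a Hadamard design, $\beta^*=b\mathbf 1_S$ with $b>0$, any $\delta>0$ and any $\varepsilon$,*
$$|u|_2\ge\min\Big\{\frac{b\sqrt s}2,\ \ \frac14\theta_p(s\delta/2)\,\tau\rho^*-\frac{\operatorname{av}_J|\varepsilon_i|}{\sqrt s}\Big\}.$$

**Proof.** We may assume $W:=s\delta/2>1$ and $|u|_2<b\sqrt s/2$. Then $\|\hat\Delta_S\|_2<b\sqrt s/2$. Hence fewer than $s/4$ coordinates of $\hat\beta$ in $S$ are nonpositive, and $\|\hat\beta\|_1\ge bs/2$.

For all sufficiently small $h>0$, the point $\beta=\hat\beta-h\mathbf 1_S$ has nonzero residual and satisfies $\|\hat\beta\|_1-\|\beta\|_1\ge hs/2$. Applying (5) at $\beta$ with $\beta'=\hat\beta$ gives $\operatorname{av}_J\psi(r_i)\ge W$. By concavity, $\psi(\operatorname{av}_J|r_i|)\ge W$. Therefore
$$\operatorname{av}_J|r_i|\ge g(W)\ge\rho W\theta_p(W).$$
Letting $h\downarrow0$ gives $\operatorname{av}_J|\varepsilon_i-u_i|\ge\rho^*s\delta\,\theta_p(W)/4$. The claim follows from $\operatorname{av}_J|u_i|\le\sqrt s\,|u|_2$. ∎

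### C.1 Proof of Theorem 4

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $m$ i.i.d. variables has uniform error above $x$ with probability at most $2e^{-2mx^2}$. Apply it to $(\varepsilon_i)_{i\in J}$ with $x=2\nu\sqrt s$. Combine this with Lemma 2(a), Lemma 2(b), and (A.12) at $t=4\nu$. All four bounds hold with probability at least $1-\gamma$.

**The noise term.** Let $h=\delta\sigma/10\le b$ and $\tilde\beta=\beta^*-h\mathbf 1_S$. Its residual is $\varepsilon+hs\mathbf 1_J$, and $|hs\mathbf 1_J|_2\le\sigma/10$. The residuals at $\beta^*$ and $\tilde\beta$ thus both satisfy $|[r]_\sigma|_1\ge\sigma/2$ and $|r|_2\le1.2\sigma$. By (6) and $|\psi(r)|_q=1$, the scores at both points satisfy
$$\psi(\sigma)\le2,\qquad1\le|\psi(r)|_2\le5.$$

First use the score at $\beta^*$. Lemma 2(b) gives $\langle\psi(\varepsilon),u\rangle\le\tau|u|_2+\delta\|\hat\Delta\|_1$. Also $\|\hat\beta\|_1-\|\beta^*\|_1\ge\|\hat\Delta\|_1-2\sqrt s|u|_2$. By (5),
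$$N(\beta^*)-N(\hat\beta)\le3\tau|u|_2.\tag{A.13}$$

Now let $\psi$ be the score at $\tilde\beta$, and put $a=hs$. Lemma 2(b) with $v=\mathbf 1_S$ gives $\operatorname{av}_J\psi(\varepsilon_i)\le40\nu\sqrt s$. Split $\psi=\psi_1+\psi_2$, where $\psi_1(x)=\psi([x]_\sigma)$. Then $\psi_2$ is $(2/\sigma)$-Lipschitz, and $d\psi_1$ is a positive measure of mass at most 4.

Every interval of length $a$ contains at most a fraction $0.4a/\sigma+4\nu\sqrt s$ of the values $(\varepsilon_i)_{i\in J}$. Thus
$$\operatorname{av}_J\big(\psi_1(\varepsilon_i+a)-\psi_1(\varepsilon_i)\big)=\int\operatorname{av}_J\mathbf 1\{x-a\le\varepsilon_i<x\}\,d\psi_1(x)\le\frac{1.6a}\sigma+16\nu\sqrt s.$$
Adding the three contributions,
$$\operatorname{av}_J\psi(\varepsilon_i+a)\le3.6a/\sigma+56\nu\sqrt s\le s\delta/2.$$
Inequality (5) at $\tilde\beta$, with $\beta'=\beta^*$, now yields
$$N(\beta^*)-N(\tilde\beta)\ge hs\delta/10=\tau^2\sigma/100.$$
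Since $N(\hat\beta)\le N(\tilde\beta)$, (A.13) implies
$$\tau\sigma\le300|u|_2.\tag{A.14}$$

**The signal term.** Put $\theta=\theta_p(s\delta/2)$. If $\theta=0$, (A.14) finishes the proof. Otherwise $1/\sqrt s<\tau/2$, so $\operatorname{av}_J|\varepsilon_i|/\sqrt s\le\tau\sigma$. Also $\tau\rho^*=\tau^2b\sqrt s\le b\sqrt s$. Lemma 3 then gives $|u|_2\ge\theta\tau\rho^*/4-\tau\sigma$. Combining this with (A.14),
$$\tau(\sigma+\theta\rho^*)\le4|u|_2+5\tau\sigma\le1504|u|_2.$$
∎

### C.2 Proof of Theorem 5

Work on the event of Lemma 2(a), intersected with $\operatorname{av}_J|\varepsilon_i|/\sqrt s\le2\sigma\sqrt{s/n}$. By (A.12) with $t=\sqrt{s/n}\ge1/\sqrt s$, it has the stated probability. It depends on neither $p$ nor $\delta$.

**Case 1: $\delta\le1/(4\sqrt n)$.** Let $\bar\beta=X^{-1}y$ and $\hat r=\varepsilon-u$. Orthogonality gives $\|\bar\beta-\hat\beta\|_1\le\sqrt n|\hat r|_2$. Taking a sign vector in (3),
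$$|\hat r|_1+\delta\|\hat\beta\|_1\le N(\hat\beta)\le N(\bar\beta)=\delta\|\bar\beta\|_1\le\delta\|\hat\beta\|_1+|\hat r|_2/4.$$
Hence $0.6\sigma-|u|_2\le(1.1\sigma+|u|_2)/4$, which implies $|u|_2\ge\sigma/4$.

**Case 2: $\delta>1/(4\sqrt n)$.** Since $\tau\rho^*=\delta^2bs^{3/2}$,
$$\frac14\theta_p(s\delta/2)\,\tau\rho^*\ge\theta_p\Big(\frac s{8\sqrt n}\Big)\frac{bs^{3/2}}{64n}.$$
The right side is at most $b\sqrt s/2$, so Lemma 3 gives the claim. ∎
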